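\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\lgc}{\mathsf{LGC}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\cvg}{\mathrm{cvg}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Binom}{\operatorname{Binomial}}
\newcommand{\Bernu}{\operatorname{Bernoulli}}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\me}{\mathrm{e}}

\title{The Recalibrated Empirical Mean is Instance Optimal\\ for Local Glivenko-Cantelli}
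\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Local Glivenko-Cantelli setting, an infinite sequence of Bernoulli means is to be estimated in the supremum norm. How much does it help to be told all of the means in advance, but not their order? We determine the minimax risk $R_n(p)$ of such an oracle for every sequence $p$ and sample size $n$, up to universal constants in the risk and in $n$. We then give one estimator, which is told nothing, whose risk on $n+m$ examples is at most $2R_n(p)+O(\sqrt{\log m/m})$ for every $p$ and $n$. The factor $2$ is optimal, and so is the order of the remainder for $m\le n$. In particular, the extra examples are necessary, but their number need not grow with $n$. We also identify the largest learnable family that is closed under relabeling of the coordinates.
\end{abstract}

\section{Introduction}

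The \emph{local Glivenko-Cantelli} problem of \citet{CK23} concerns a sequence $p\in[0,1]^\N$ that is observed through i.i.d.\ examples $X^{(1)},\dots,X^{(n)}$ from $\bigotimes_j\Bernu(p_j)$. The \emph{counts} $Y_j:=\sum_{i\le n}X^{(i)}_j$ are independent binomials, and the Empirical Mean Estimator (EME) $\hat p:=Y/n$ has risk
\[
\Delta_n(p):=\E\nrm{\hat p-p}.
\]
Write $\dot p_j:=\min\set{p_j,1-p_j}$. By the results of \citet{CK23}, in the two-sided form recorded by \citet{CKW24}, we have $\Delta_n(p)\to0$ exactly when $p$ belongs to
\begin{equation}\label{eq:lgc}
\lgc:=\Big\{p\in[0,1]^\N:\ \sum_j\dot p_j^{\,n}<\infty\text{ for some }n\in\N\Big\}.
\end{equation}
\citet{BV24} found the order of $\Delta_n(p)$ at every sample size.

\citet{CKW24} asked what other estimators $\tilde p$ can achieve. Let $\tilde\Delta_n(p):=\E\nrm{\tilde p-p}$, and call $\calP\subset[0,1]^\N$ \emph{learnable} if some estimator has $\tilde\Delta_n(p)\to0$ for each $p\in\calP$. They proved that a learnable family lies in $\lgc$ if it is closed under reflecting any set of coordinates about $\frac12$ and all its members satisfy $\dot p_j\to0$. They showed that the EME is nearly minimax over a two-parameter scale of subclasses of $\lgc$. They also observed that the family $\const$ of constant sequences can be added to $\lgc$ without losing learnability.

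The problem has a second symmetry: neither $\lgc$, nor $\const$, nor $\Delta_n(p)$ depends on how the coordinates are labeled. This suggests attaching to each individual sequence the \emph{oracle risk}
\begin{equation}\label{eq:R}
R_n(p):=\inf_{\tilde p}\ \sup_{\sigma}\ \tilde\Delta_n(p\circ\sigma),
\end{equation}
where $\sigma$ ranges over the permutations of $\N$. The estimator in \eqref{eq:R} may be designed for $p$. It knows all of the values and their multiplicities, and only has to locate them. Thus $R_n(p)$ is a lower bound for every estimator that treats the coordinates symmetrically, and for the minimax risk of every permutation-invariant family containing $p$.

Which permutation-invariant families are learnable? How large is $R_n(p)$? Can a single estimator compete with all of the oracles at once?

\paragraph{Our contributions.}
We answer the three questions with no assumption on $p$. The largest learnable permutation-invariant family consists of $\lgc$ and the convergent sequences, while $R_n(p)\to0$ exactly on $\lgc\cup\const$ (Theorem~\ref{thm:largest}). The oracle risk is governed by the largest pair gap that the counts put in the wrong order, and has an explicit description (Theorem~\ref{thm:oracle}). Our main result is that $O(\eps^{-2}\log\frac1\eps)$ additional examples suffice to come within $\eps$ of twice the oracle risk, whatever $n$ and $p$ are (Theorem~\ref{thm:upper}), and that both the factor and the number of examples are optimal (Theorem~\ref{thm:lower}). The EME has no such guarantee, but inserting one well-chosen coordinate into $p$ makes it nearly optimal (Proposition~\ref{prp:eme}).

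\paragraph{Related work.}
The closest work is that of \citet{CKW24} and of \citet{DDH25}. The latter prove that norm-separable families are learnable and that learnability is preserved under countable unions. This implies the ``if'' half of Theorem~\ref{thm:largest}(a). Our proof of the other half adapts the Borel--Cantelli argument of \citet{CKW24} from reflections to transpositions.

Comparison with an oracle that knows the parameters up to relabeling comes from compound decision theory \citep{Robbins51,GR09}. For discrete distributions, \citet{OS15} and \citet{VV16} match such an oracle, in KL divergence and in $\ell_1$ respectively, up to a uniformly vanishing term and \emph{at the same sample size}. Theorem~\ref{thm:lower} shows that the analogous statement fails in our setting, even if a constant factor is allowed.

Our estimator is built from known parts. Grouping items by their counts and re-estimating on fresh data is held-out estimation \citep{JM85}; see also \citet{ISSM23}. Monotone corrections are used in empirical Bayes estimation \citep{vH77} and in calibration \citep{ZE02}, and \citet{YB19} study isotonic regression in uniform norms. The exchange argument in Lemma~\ref{lem:monotone} is the classical one from ranking and selection \citep{BG52,Eaton67}. We are not aware of an earlier determination of \eqref{eq:R}, or of the cost of competing with it.

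\paragraph{Notation.}
Logarithms are natural, $[k]:=\set{1,\dots,k}$ and $s\wedge t:=\min\set{s,t}$. The letters $c,C$ denote positive universal constants that may vary between occurrences. An estimator is a sequence of measurable maps $(\set{0,1}^\N)^n\to[0,1]^\N$. A family is \emph{permutation-invariant} if it contains every $p\circ\sigma$ whenever it contains $p$. We write $\cvg$ for the convergent sequences in $[0,1]^\N$, and $\osc(p):=\sup_jp_j-\inf_jp_j$. The binary KL divergence is
\[
h(x\Vert a):=x\log\frac xa+(1-x)\log\frac{1-x}{1-a}\in[0,\infty].
\]

The \emph{largest inversion} among the counts of $n$ examples is the random variable
\[
I_n:=\sup\set{p_i-p_j:\ Y_i\le Y_j}\in[0,1].
\]
Finally, with $\inf\emptyset=\infty$ and for real $t>0$, put
\[
\kappa_j(\eps):=\inf\set{h(p_i\Vert p_j):\ i\in\N,\ |p_i-p_j|>\eps},
\qquad
\Psi_t(p):=\int_0^1\Big(1\wedge\sum_j\me^{-t\kappa_j(\eps)}\Big)\,d\eps .
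\]

\section{Main Results}

We begin with the qualitative picture, which needs no decay hypothesis.

\begin{theorem}[Largest invariant family]\label{thm:largest}\
\begin{enumerate}
\item[(a)] A permutation-invariant family is learnable if and only if it is contained in $\lgc\cup\cvg$.
\item[(b)] If $p\notin\lgc$, then $\frac14\osc(p)\le R_n(p)\le\frac12\osc(p)$ for all $n$. Hence $R_n(p)\to0$ if and only if $p\in\lgc\cup\const$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
By (b), an estimator that commutes with relabeling cannot learn any sequence beyond the family $\lgc\cup\const$ found by \citet{CKW24}. Part (a) has no counterpart for reflections. The reflections of any one $p\in\set{0,\frac12}^\N$ form a learnable family, but by (a) the union of these families is not learnable.

\medskip
Next we determine the oracle risk.

\begin{theorem}[Oracle risk]\label{thm:oracle}
For every $p\in[0,1]^\N$ and $n\in\N$:
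\begin{enumerate}
\item[(a)] $R_n(p)\ge\frac12\E I_n$, and if $p$ converges then $R_n(p)\le\E I_n$;
\item[(b)] $\frac1{128}\Psi_{2n}(p)\le R_n(p)\le2\Psi_{n/8}(p)$.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
The EME pays for every large deviation of $\hat p_j$. The oracle pays only for deviations toward another value that actually occurs in $p$, and $\kappa_j$ measures their cost. The difference can be extreme even inside $\lgc$. If $p$ has at least $q^{-N}$ entries equal to $q$, followed by zeros, then $R_n(p)\le q/2$ for all $n$, while $\Delta_N(p)\ge(1-\me^{-1})(1-q)$.

\medskip
We now define the \emph{recalibrated empirical mean}, which uses $n+m$ examples.
\begin{enumerate}
\item Compute the counts $Y_j$ from the first $n$ examples. Let $y_1<\dots<y_L$ be their distinct values, and let $j_l$ be the first coordinate with count $y_l$.
\item Let $Z_l$ be the empirical mean of coordinate $j_l$ over the last $m$ examples.
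\item Compute the isotonic regression
\begin{equation}\label{eq:iso}
g_l:=\min_{b\ge l}\ \max_{a\le l}\ \frac{Z_a+\dots+Z_b}{b-a+1},\qquad l\in[L],
\end{equation}
and output $\tilde p_j:=g_l$ whenever $Y_j=y_l$.
\end{enumerate}

\begin{theorem}[Instance optimality]\label{thm:upper}
Let $p\in[0,1]^\N$ and $n,m\in\N$. Put $v:=\sup_jp_j(1-p_j)$ and $\ell:=\log(11(m+1))$. The recalibrated empirical mean satisfies
\[
\tilde\Delta_{n+m}(p)\ \le\ 2R_n(p)+\sqrt{\frac{2v\ell}m}+\frac\ell m .
\]
\end{theorem}

\paragraph{Remark.}
The remainder does not depend on $n$. It follows that a permutation-invariant family is essentially no harder than its hardest orbit:
\[
\sup_{p\in\calP}R_{n+m}(p)\ \le\ \inf_{\tilde p}\sup_{p\in\calP}\tilde\Delta_{n+m}(p)\ \le\ 2\sup_{p\in\calP}R_n(p)+C\sqrt{\frac{\log(m+1)}m}.
\]
In particular, such a family has vanishing minimax risk if and only if $\sup_{p\in\calP}\Psi_n(p)\to0$, and one estimator works for all families that do.

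\medskip
To show that Theorem~\ref{thm:upper} is sharp, define for $A\ge0$ the regret
\[
\Reg_A(n,m):=\inf_{\tilde p}\ \sup_{p\in[0,1]^\N}\big[\tilde\Delta_{n+m}(p)-A\,R_n(p)\big].
\]
The infimum is over all estimators based on $n+m$ examples, whether or not they split the sample.

\begin{theorem}[Sharpness]\label{thm:lower}\
\begin{enumerate}
\item[(a)] If $A<2$, then $\Reg_A(n,m)\ge(2-A)/8$ for all $n$ and $m$.
\item[(b)] For each $A\ge2$ there is an $m_0$ such that, whenever $m_0\le m\le n$,
\[
\frac1{48}\sqrt{\frac{\log m}m}\ \le\ \Reg_A(n,m)\ \le\ C\sqrt{\frac{\log m}m}.
\]
The lower bound holds already for finitely supported sequences.
\end{enumerate}
\end{theorem}

\paragraph{Remark.}
The regret is non-increasing in $m$, so (b) gives $\liminf_n\Reg_A(n,0)>0$ for every $A$. More generally, $\limsup_n\Reg_A(n,m_n)\le0$ if and only if $A\ge2$ and $m_n\to\infty$. The obstruction is a stray coordinate whose count falls between two large clusters. The oracle knows the sizes of the clusters and can tell where it belongs. A learner without this knowledge needs more data on that coordinate.

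\medskip
Our last result explains why the EME can be minimax over rich classes although it is far from instance optimal. It extends to every $p$ the idea behind the step profile with one bump used by \citet{CKW24}.

\begin{proposition}[One extra coordinate]\label{prp:eme}
For every $p\in[0,1]^\N$ and $n\in\N$ there is an $x\in[0,1]$ such that
\[
\Delta_n(p)\le2R_n\big((x,p_1,p_2,\dots)\big)+6\sqrt{\frac{\log(2n)}n}.
\]
\end{proposition}

Thus, up to this remainder, the EME is within a factor $2$ of minimax on every permutation-invariant family that is closed under inserting a coordinate.

\paragraph{Open problems.}
We have not determined the regret when $m$ is much larger than $n$, or the leading constant in Theorem~\ref{thm:lower}(b). One can also define \eqref{eq:R} for other groups. For which of them can one estimator compete with every oracle? The answer is positive for all permutations and, by the remark after Theorem~\ref{thm:largest}, negative for reflections. A natural next case is that of coordinates indexed by the edges of a complete graph, with the group relabeling the vertices.

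\section{Proofs}

The proof of Theorem~\ref{thm:largest}(b) uses Theorem~\ref{thm:oracle}(a), whose proof does not depend on it.

\subsection{Proof of Theorem~\ref{thm:largest}}

Let $p\notin\lgc$. There is a point $z\in[0,1]$ such that
\begin{equation}\label{eq:heavy}
\sum_{j:\,p_j\in U}\dot p_j^{\,n}=\infty\qquad\text{for every neighborhood $U$ of $z$ and every $n$.}
\end{equation}
Otherwise $[0,1]$ would be covered by finitely many open sets, on each of which the sum converges for some exponent. The largest of these exponents would put $p$ in $\lgc$.

\paragraph{Part (a), necessity.}
Suppose that a permutation-invariant family $\calP$ contains some $p\notin\lgc\cup\cvg$. Then $p$ has a limit point $z'\ne z$. Choose neighborhoods $U\ni z$ and $U'\ni z'$ at distance $\gamma>0$ from each other. Enumerate the coordinates with values in $U$ as $i_1,i_2,\dots$ and those with values in $U'$ as $j_1,j_2,\dots$; both lists are infinite. Let $\theta\in\calP$ be obtained from $p$ by swapping each pair $(i_k,j_k)$ independently with probability $\frac12$, and sample from $\theta$.

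Fix $n$, and let $b$ be a most likely value of a $\Bernu(p_{j_k})$ variable. Whether or not the $k$th pair was swapped, all $2n$ bits observed in that pair equal $b$ with the same probability, which is at least $2^{-n}\dot p_{i_k}^{\,n}$. So the Bayes error for the $k$th swap is $\beta_k\ge2^{-n-1}\dot p_{i_k}^{\,n}$. The posterior factorizes over the pairs, so no rule identifies the first $K$ swaps with probability greater than $\prod_{k\le K}(1-\beta_k)$. By \eqref{eq:heavy}, this tends to $0$ as $K\to\infty$.

An estimate with $\nrm{\tilde p-\theta}<\gamma/2$ identifies all of the swaps, so this event has probability zero. By Fubini's theorem, almost every $\theta$ satisfies $\tilde\Delta_n(\theta)\ge\gamma/2$ for all $n$. Hence $\calP$ is not learnable.

\paragraph{Part (a), sufficiency.}
We use a version of the test of \citet{CKW24}. If only finitely many counts equal $\lfloor n/2\rfloor$, output $\hat p$. Otherwise output $\tilde p_j:=\hat p_{j\wedge n}$. We have
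\[
\dot p_j^{\,n}\le\P(Y_j=\lfloor n/2\rfloor)\le2^n\dot p_j^{\,\lfloor n/2\rfloor}.
\]
By the Borel--Cantelli lemmas, the first case occurs almost surely if $p\in\lgc$ and $n$ is large, and the second occurs almost surely if $p\notin\lgc$. In the second case, Hoeffding's lemma bounds the risk by $\sqrt{\log(2n)/(2n)}+\sup_{j>n}|p_j-p_n|$, which vanishes for $p\in\cvg$.

\paragraph{Part (b).}
Let $p\notin\lgc$. By \eqref{eq:heavy} and the second Borel--Cantelli lemma, almost surely there are coordinates with count $0$, and coordinates with count $n$, whose values are arbitrarily close to $z$. Comparing an arbitrary coordinate $i$ with these gives $I_n\ge\sup_i|p_i-z|\ge\frac12\osc(p)$. Theorem~\ref{thm:oracle}(a) yields the lower bound. For the upper bound, output the midpoint of $[\inf_jp_j,\sup_jp_j]$ in every coordinate. Finally, $R_n(p)\le\Delta_n(p)\to0$ on $\lgc$, and $R_n(p)=0$ on $\const$. \qed

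\subsection{Proof of Theorem~\ref{thm:oracle}}

\paragraph{Step 1: The lower bound in (a).}
Fix $d$, and let $\theta$ be obtained from $p$ by a uniformly random permutation of the first $d$ coordinates. The data in the other coordinates are independent of this permutation. Let $\tilde p$ be any estimator and condition on the sample. By Lemma~\ref{lem:monotone}, there is a vector $\delta\in\R^d$ whose posterior expected loss on $[d]$ is at most that of $\tilde p$, and which satisfies $\delta_i\le\delta_j$ whenever $Y_i\le Y_j$. For such $i,j\in[d]$,
\[
\theta_i-\theta_j\le(\theta_i-\delta_i)+(\delta_j-\theta_j)\le2\max_{k\le d}|\delta_k-\theta_k| .
\]
Taking the posterior expectation and then averaging over the sample, we obtain
\[
\E\max\set{\theta_i-\theta_j:\ i,j\le d,\ Y_i\le Y_j}\le2\,\E\nrm{\tilde p-\theta}\le2\sup_\sigma\tilde\Delta_n(p\circ\sigma).
\]
The maximum on the left has the same law under every permutation of $[d]$. Its expectation therefore increases to $\E I_n$ as $d\to\infty$.

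\paragraph{Step 2: The upper bound in (a).}
Let $p_j\to z$, and put $y_-:=\liminf_jY_j$ and $y_+:=\limsup_jY_j$. If $y_-\le Y_j\le y_+$, output $z$ at $j$. Infinitely many coordinates have count at most $Y_j$ and infinitely many have count at least $Y_j$, so $|p_j-z|\le I_n$.

Only finitely many coordinates have count above $y_+$. List them as $i_1,i_2,\dots$ in order of non-increasing count, and output at $i_r$ the value
\[
u_r:=\sup_{J\subset\N,\,|J|=r}\ \min_{j\in J}p_j .
\]
Every $r$-element set contains a coordinate outside $\set{i_1,\dots,i_{r-1}}$, whose count is at most $Y_{i_r}$. Hence $u_r\le p_{i_r}+I_n$. Taking $J=\set{i_1,\dots,i_r}$ gives $u_r\ge p_{i_r}-I_n$. Coordinates with count below $y_-$ are treated symmetrically. This estimator depends on $p$ only through permutation-invariant quantities, and $\E I_n$ is also permutation-invariant. So $R_n(p)\le\E I_n$.

\paragraph{Step 3: The upper bound in (b).}
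Let $V$ be the closure of $\set{p_j:j\in\N}$, and let $\tilde p_j$ be the smallest of the points of $V$ nearest to $\hat p_j$. Suppose that $|\tilde p_j-p_j|>\eps$. Then $0<p_j<1$, and $\hat p_j$ lies at or beyond the midpoint of $p_j$ and $\tilde p_j$. By Lemma~\ref{lem:kl} and the continuity of $h(\cdot\Vert p_j)$,
\[
h(\hat p_j\Vert p_j)\ge\tfrac18h(\tilde p_j\Vert p_j)\ge\tfrac18\kappa_j(\eps).
\]
By Chernoff's bound, this has probability at most $2\me^{-n\kappa_j(\eps)/8}$. A union bound and integration over $\eps$ bound the risk by $2\Psi_{n/8}(p)$, at $p$ and at each of its permutations.

\paragraph{Step 4: The lower bound in (b).}
Fix $\eps$ and a finite set $J$ of coordinates with $\kappa_j(\eps)<\infty$. Give each $j\in J$ a partner $i(j)$ with $|p_{i(j)}-p_j|>\eps$, and put $w_j:=\exp(-2nh(p_{i(j)}\Vert p_j))$. Let $t_j$ be a median of $Y_{i(j)}$. If $p_{i(j)}>p_j$, define
\[
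A_j:=\set{Y_j\ge t_j},\qquad B_j:=\{Y_{i(j)}\le t_j\};
\]
otherwise reverse both inequalities. Then $\P(B_j)\ge\frac12$, and $I_n>\eps$ on $A_j\cap B_j$. The set of counts that defines $A_j$ has probability $q\ge\frac12$ under $\Binom(n,p_{i(j)})$. The data processing inequality gives
\[
nh(p_{i(j)}\Vert p_j)\ge h(q\Vert\P(A_j))\ge\tfrac12\log\frac1{\P(A_j)}-\log2,
\]
that is, $\P(A_j)\ge w_j/4$.

Color the coordinates red and blue, and let $J'$ consist of the red members of $J$ with a blue partner. Averaging over random colorings shows that some coloring has $\sum_{J'}w_j\ge\frac14\sum_Jw_j$. Fix it. The $A_j$ are independent and $1-\me^{-x}\ge\frac12(1\wedge x)$, so
\[
\P\Big(\bigcup_{j\in J'}A_j\Big)\ge\frac1{32}\Big(1\wedge\sum_{j\in J}w_j\Big).
\]
Condition on the red counts, and take the first $j\in J'$ for which $A_j$ occurs. The event $B_j$ depends on a blue count, so its conditional probability is at least $\frac12$. Optimizing over the partners and over $J$ gives
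\[
\P(I_n>\eps)\ge\frac1{64}\Big(1\wedge\sum_j\me^{-2n\kappa_j(\eps)}\Big).
\]
Integrate over $\eps$ and apply Step 1. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Condition on the first $n$ examples. This fixes $I_n$, $L$ and the values $q_l:=p_{j_l}$. The errors $\xi_l:=Z_l-q_l$ are independent and centered. Write $\bar Z[a,b]$, $\bar q[a,b]$ and $\bar\xi[a,b]$ for averages over the indices $a,\dots,b$.

A union bound over all $l\in[L]$ would cost $\log n$. We avoid this by controlling only the averages that start or end at one of $O(m)$ indices.

\paragraph{Step 1: Choosing the endpoints.}
The sequences $u_l:=\max_{a\le l}q_a$ and $u'_l:=\min_{b\ge l}q_b$ are non-decreasing. By the definition of $I_n$,
\begin{equation}\label{eq:env}
u_l\le p_j+I_n\quad\text{and}\quad u'_l\ge p_j-I_n\qquad\text{whenever }Y_j=y_l .
\end{equation}
The level sets of $l\mapsto\lceil mu_l\rceil$ split $[L]$ into at most $m+1$ intervals. Let $\mathcal B$ be the set of their right endpoints. Likewise, let $\mathcal A$ be the set of left endpoints of the level sets of $l\mapsto\lceil mu'_l\rceil$. Put
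\[
W:=\max\Big\{0,\ \max_{b\in\mathcal B,\ a\le b}\bar\xi[a,b],\ \max_{a\in\mathcal A,\ b\ge a}\big(-\bar\xi[a,b]\big)\Big\}.
\]

\paragraph{Step 2: A pointwise bound.}
Fix $l$, and let $b^*\in\mathcal B$ and $a^*\in\mathcal A$ be the endpoints of the two intervals containing $l$. For $a\le l$ we have $\bar q[a,b^*]\le u_{b^*}\le u_l+1/m$. For $b\ge l$ we have $\bar q[a^*,b]\ge u'_{a^*}\ge u'_l-1/m$. So \eqref{eq:iso} gives
\[
u'_l-\frac1m-W\ \le\ \min_{b\ge l}\bar Z[a^*,b]\ \le\ g_l\ \le\ \max_{a\le l}\bar Z[a,b^*]\ \le\ u_l+\frac1m+W .
\]
Together with \eqref{eq:env}, this yields
\begin{equation}\label{eq:pointwise}
\nrm{\tilde p-p}\le I_n+\frac1m+W .
\end{equation}

\paragraph{Step 3: The noise.}
Let $t(s):=\sqrt{2vs/m}+2s/(3m)$, so that $mt(s)^2\ge s(2v+2t(s)/3)$. If $b-a+1=k$, then $\bar\xi[a,b]$ is an average of $km$ independent centered Bernoulli variables, each of variance at most $v$. Bernstein's inequality gives $\P(\pm\bar\xi[a,b]>t(s))\le\me^{-ks}$. Each endpoint contributes at most one interval of each length, so for $s\ge\log2$,
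\[
\P(W>t(s))\le2(m+1)\sum_{k\ge1}\me^{-ks}\le4(m+1)\me^{-s}.
\]
Thus $W$ is stochastically dominated by $t(\log(4m+4)+\zeta)$, where $\zeta$ is standard exponential. Since $t$ is increasing and concave, and $4\me<11$, we get $\E W\le t(\ell)$. Also $\ell\ge3$, so $1/m+t(\ell)\le\sqrt{2v\ell/m}+\ell/m$. Take expectations in \eqref{eq:pointwise} and use $\E I_n\le2R_n(p)$ from Theorem~\ref{thm:oracle}(a). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Throughout, $N:=n+m$.

\paragraph{Part (a).}
Suppose that $\tilde\Delta_N(p)\le AR_n(p)+r$ for all $p$. Let $p^{(0)}\equiv\frac12$, and let $p^{(k)}$ be obtained from it by changing coordinate $k$ to $1$. Then $R_n(p^{(0)})=0$, and the constant guess $\frac34$ shows that $R_n(p^{(k)})\le\frac14$.

Put $H:=\nrm{\tilde p-p^{(0)}}$, so that $\E H\le r$ under $p^{(0)}$. Consider the uniform mixture of the sample laws under $p^{(1)},\dots,p^{(d)}$. Its likelihood ratio with respect to the law under $p^{(0)}$ is
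\[
\frac1d\sum_{k\le d}2^N\mathbf 1\{X^{(1)}_k=\dots=X^{(N)}_k=1\},
\]
which tends to $1$ in $L^1$ as $d\to\infty$. Since $\nrm{\tilde p-p^{(k)}}\ge\frac12-H$, we conclude that $\frac A4+r\ge\frac12-r$. Hence $r\ge(2-A)/8$.

\medskip
The upper bound in (b) follows from Theorem~\ref{thm:upper}. We prove the lower bound in three steps, assuming that $m$ is large.

\paragraph{Step 1: The prior.}
Set
\[
K:=\lceil m^{1/4}\rceil,\qquad\eps:=\sqrt{\frac{\log K}m},\qquad\delta:=K^{-4/5},\qquad w:=\delta\eps\sqrt n .
\]
Then $n\eps^2\ge m\eps^2=\log K\ge1$ and $\eps\ge K^{-2}$. The $K$ \emph{centers} $\frac13+10k\eps$, $k\in[K]$, lie in $[\frac13,\frac23]$.

For a center $x$ and $s\in\set{-\eps,\eps}$, let
\[
x_s:=\frac{x\me^s}{1-x+x\me^s},\qquad\varphi_x(s):=\me^{-sx}(1-x+x\me^s).
\]
By Jensen's inequality and Hoeffding's lemma, $1\le\varphi_x(s)\le\me^{\eps^2/8}$. Since $dx_s/ds=x_s(1-x_s)$, we have $|x_s-x|\le\eps/4$ and $\eps/3\le x_\eps-x_{-\eps}\le\eps/2$. In particular, the $2K$ points $x_s$ are at least $\eps/3$ apart.

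Give $x_s$ the weight $w\varphi_x(s)^n$. The total weight $\Lambda$ is at least $2Kw\ge1$. Let $d:=\lfloor\Lambda\rfloor$, so that $\frac12\le d/\Lambda\le1$. Draw $p_1,\dots,p_d$ independently from the normalized weights, and set $p_j:=0$ for $j>d$.

Let $f_{r,x}$ be the mass function of $\Binom(r,x)$. Then $f_{r,x_s}(y)=f_{r,x}(y)\me^{s(y-rx)}\varphi_x(s)^{-r}$. With $r$ examples, the expected number of coordinates having value $x_s$ and count $y$ is therefore
\begin{equation}\label{eq:intensity}
\frac d\Lambda\,w\,\varphi_x(s)^{n-r}f_{r,x}(y)\,\me^{s(y-rx)} .
\end{equation}
We will use two standard consequences of Stirling's formula, valid for $x\in[\frac13,\frac23]$ and large $r$:
\begin{equation}\label{eq:llt}
f_{r,x}(y)\le\frac C{\sqrt r}\ \text{ for all }y,\qquad f_{r,x}(y)\ge\frac c{\sqrt r}\ \text{ for integers $y$ with }|y-rx|\le\sqrt r .
\end{equation}

\paragraph{Step 2: Every learner errs on $N$ examples.}
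Let $\beta$ be the Bayes probability of misidentifying $p_1$ from $N$ examples. For each count $y$ and each center $x$, the Bayes rule fails to output at least one of $x_{-\eps}$ and $x_\eps$. By \eqref{eq:intensity} with $r=N$,
\[
d\beta\ \ge\ \frac w2\,\me^{-m\eps^2/8}\sum_x\sum_yf_{N,x}(y)\,\me^{-\eps|y-Nx|}.
\]
At least $1/\eps$ integers $y$ satisfy $|y-Nx|\le1/\eps\le\sqrt N$. By \eqref{eq:llt}, the inner sum is at least $c/(\eps\sqrt N)$. As $N\le2n$, we obtain
\[
d\beta\ge cK\delta K^{-1/8}=cK^{3/40}\ge1 .
\]
The posterior factorizes over the coordinates, so no rule identifies all of $p_1,\dots,p_d$ with probability greater than $(1-\beta)^d\le\frac12$. An estimate with error below $\eps/6$ identifies all of them. Hence every estimator satisfies, on average over the prior,
\begin{equation}\label{eq:learner}
\E\,\tilde\Delta_N(p)\ge\eps/12 .
\end{equation}

\paragraph{Step 3: The oracle rarely errs on $n$ examples.}
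Probabilities now refer to both the prior and the counts $Y_j$ of $n$ examples. Let $F$ be the event that some coordinate with a value $x_s$ has $|Y_j-nx|\ge4\eps n$. If $\xi$ is a centered $\Binom(n,x)$ variable, then Hoeffding's lemma gives
\[
\E\big[\me^{\eps|\xi|}\mathbf 1\set{|\xi|\ge4\eps n}\big]\le\me^{-4n\eps^2}\,\E\me^{2\eps|\xi|}\le2\me^{-7n\eps^2/2}.
\]
Using \eqref{eq:intensity} with $r=n$, and the inequality $\sqrt u\,\me^{-u/2}\le1$, we get
\[
\P(F)\le4K\delta\,\me^{-3n\eps^2}\le4K^{-14/5}\le4K^{-4/5}\eps .
\]

Outside $F$, the first $d$ counts are positive, and counts belonging to different centers are strictly and correctly ordered. In that case $I_n\le\eps/2$, and $I_n=0$ unless the following event $G_x$ occurs for some center $x$: there are $i,j$ with $p_i=x_\eps$, $p_j=x_{-\eps}$ and $Y_i\le Y_j$.

For $t\in\R$, let $M_-(t)$ be the number of coordinates with value $x_{-\eps}$ and count at least $nx+t$. Let $M_+(t)$ be the number with value $x_\eps$ and count at most $nx-t$. By \eqref{eq:intensity}, \eqref{eq:llt} and summation of a geometric series,
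\[
\E M_\pm(t)\le\frac{Cw}{\eps\sqrt n}\,\me^{-\eps t}=C\delta\me^{-\eps t}\qquad\text{for all }t\in\R .
\]
Let $t>0$. On $G_x$, either $M_-(t)+M_+(t)\ge1$, or both $Y_i$ and $Y_j$ are within $t$ of $nx$, in which case $M_-(-t)M_+(-t)\ge1$. This product counts pairs of distinct, hence independent, coordinates. Its expectation is thus at most $\E M_-(-t)\,\E M_+(-t)$. Choosing $\me^{\eps t}=\delta^{-1/3}$ gives
\[
\P(G_x)\le C\delta\me^{-\eps t}+C\delta^2\me^{2\eps t}\le C\delta^{4/3}.
\]
The sequences drawn from the prior converge, so Theorem~\ref{thm:oracle}(a) applies and yields
\[
\E R_n(p)\le\E I_n\le\P(F)+CK\delta^{4/3}\eps\le CK^{-1/15}\eps .
\]
For $m\ge m_0(A)$ this is at most $\eps/(24A)$. By \eqref{eq:learner},
\[
\Reg_A(n,m)\ge\frac\eps{24}\ge\frac1{48}\sqrt{\frac{\log m}m},
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prp:eme}}

Put $\eta:=\sqrt{\log(2n)/n}$. For each $k\in[n]$ such that $J_k:=\{j:\frac{k-1}n\le p_j\le\frac kn\}$ is nonempty, let $W_k^\pm:=\sup_{j\in J_k}\pm(\hat p_j-p_j)$. Replacing one example changes $W_k^\pm$ by at most $1/n$. By McDiarmid's inequality, $W_k^\pm-\E W_k^\pm$ is subgaussian with variance proxy $1/(4n)$. The maximum of these at most $2n$ variables $W_k^\pm$ is $\nrm{\hat p-p}$, so one of them has expectation $\omega\ge\Delta_n(p)-\eta$. Replacing $p$ by $1-p$ if necessary, assume that it is $W_k^+$.

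If $\omega\le2\eta$ there is nothing to prove. Otherwise let $x:=\frac{k-1}n+\omega-2\eta$. This lies in $[0,1]$ because $W_k^+\le1-\frac{k-1}n$. With probability at least $1-2\me^{-2n\eta^2}\ge1-1/n$, we have $W_k^+>\omega-\eta$ and the empirical mean of the inserted coordinate is at most $x+\eta$. On this event some $j\in J_k$ has $\hat p_j>x+\eta$, so the enlarged sequence has $I_n\ge x-k/n=\omega-2\eta-1/n$. Therefore
\[
\E I_n\ge\omega-2\eta-2/n\ge\Delta_n(p)-6\eta,
\]
and Theorem~\ref{thm:oracle}(a) completes the proof. \qed

\subsection{Auxiliary lemmas}

\begin{lemma}[cf.\ \citealp{BG52,Eaton67}]\label{lem:monotone}
Fix $p\in[0,1]^d$ and $y\in\set{0,\dots,n}^d$. Let $\lambda(\theta):=\prod_j\theta_j^{y_j}(1-\theta_j)^{n-y_j}$ and
\[
\rho(\delta):=\sum_\sigma\lambda(p\circ\sigma)\,\nrm{\delta-p\circ\sigma},
\]
where the sum is over the permutations of $[d]$. For every $\delta^0\in\R^d$ there is a $\delta\in\R^d$ with $\rho(\delta)\le\rho(\delta^0)$ such that $\delta_i\le\delta_j$ whenever $y_i\le y_j$.
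\end{lemma}

\begin{proof}
Suppose that $y_i<y_j$ and $\delta_i>\delta_j$, and let $\tau$ be the transposition of $i$ and $j$. Pair each $\sigma$ with $\sigma\circ\tau$. Call the two resulting vectors $\theta$ and $\theta\circ\tau$, labeled so that $\theta_i\le\theta_j$. Then $\lambda(\theta)\ge\lambda(\theta\circ\tau)$, because $\theta_j(1-\theta_i)\ge\theta_i(1-\theta_j)$. Also $\nrm{\delta\circ\tau-\theta}\le\nrm{\delta-\theta}$, because both $\delta_j-\theta_i$ and $\delta_i-\theta_j$ lie between $\delta_j-\theta_j$ and $\delta_i-\theta_i$. The pair contributes
\[
\big(\lambda(\theta)-\lambda(\theta\circ\tau)\big)\big(\nrm{\delta-\theta}-\nrm{\delta\circ\tau-\theta}\big)\ge0
\]
to $\rho(\delta)-\rho(\delta\circ\tau)$. So exchanging $\delta_i$ and $\delta_j$ does not increase $\rho$.

Each such exchange strictly increases $\sum_ky_k\delta_k$. Starting from $\delta^0$, after finitely many exchanges we have $\delta_i\le\delta_j$ whenever $y_i<y_j$. Now average $\delta$ over the permutations that preserve $y$. This keeps these inequalities and equalizes coordinates with equal counts. It does not increase $\rho$, which is convex and invariant under those permutations.
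\end{proof}

\begin{lemma}\label{lem:kl}
For $a\in(0,1)$ and $b\in[0,1]$, we have $h(b\Vert a)\le8\,h\big(\frac{a+b}2\big\Vert a\big)$.
\end{lemma}

\begin{proof}
For $u\ge-1$ let
\[
\psi(u):=(1+u)\log(1+u)-u=u^2\int_0^1\frac{1-s}{1+su}\,ds .
\]
Then $h(b\Vert a)=a\,\psi\big(\frac{b-a}a\big)+(1-a)\,\psi\big(\frac{a-b}{1-a}\big)$, so it suffices to show that $\psi(u)\le8\psi(u/2)$. For $u\ge0$, the integral gives $\psi(u)\le4\psi(u/2)$. For $-1\le u\le0$, it gives $\psi(u)\le u^2$ and $\psi(u/2)\ge u^2/8$.
\end{proof}

\end{document}
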